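# W-cycle convergence with one relaxation sweep and a small pressure weight for mixed finite-element methods for the Stokes equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence proofs for monolithic multigrid with Uzawa or Braess–Sarazin relaxation ask for sufficiently many sweeps per level, whereas computations use very few. We prove that one sweep suffices for the W-cycle if the pressure weight is below a threshold that is independent of the number of levels. The threshold is not explicit. The velocity relaxation needs no extra damping and may be plain Gauss–Seidel. The result covers Uzawa, inexact Braess–Sarazin, and distributive relaxation, for nested stable or stabilized discretizations on uniformly refined meshes of Lipschitz polytopes. The coarse problems need not be stable, and the coarsest grid is relaxed rather than solved. We show that the cycle is close to the direct sum of the velocity W-cycle and a gradient flow for the exact Schur complement. For symmetric cycles, this determines the convergence factor to first order in the pressure weight. For periodic $Q_1$–$Q_1$ and $Q_2$–$Q_1$ problems with Jacobi-based Uzawa or inexact Braess–Sarazin relaxation, we compute the first-order term and find that it agrees with the Fourier smoothing factor.

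## 1. Introduction

Monolithic multigrid methods treat the velocity and pressure of a discretized Stokes problem together on every grid. The cheapest of them combine a Jacobi or Gauss–Seidel sweep on the velocity with a diagonal update of the pressure. Uzawa relaxation, inexact Braess–Sarazin relaxation (IBSR), and distributive relaxation are all of this kind. They are normally run with few sweeps per level, and their weights are often chosen by local Fourier analysis (LFA) [1, 2].

He and MacLachlan [1] carried out this analysis for two stabilized $Q_1$–$Q_1$ discretizations and for the Taylor–Hood $Q_2$–$Q_1$ pair. Their experiments show that a good two-grid prediction need not carry over to many levels. For $Q_2$–$Q_1$ with one Uzawa sweep, the optimized two-grid factor is $0.717$, but the W-cycle does not converge. For a stabilized discretization with one IBSR sweep, a two-grid factor of $0.445$ becomes a W-cycle factor of about $0.74$. With distributive relaxation and Galerkin coarsening, W-cycles with one or two sweeps diverge.

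These experiments raise two questions. Is there any choice of weights for which the one-sweep W-cycle converges independently of the number of levels? If so, what determines its convergence factor, and does the smoothing factor predict it?

For symmetric positive-definite problems, one sweep is known to suffice without full elliptic regularity [3, 4]. The classical theory for the Stokes equations combines smoothing and approximation properties. It covers normal-equation [5], transforming [6], Braess–Sarazin [7, 8], and Uzawa-type relaxation [9, 10, 11], and it requires sufficiently many sweeps and full regularity. Brenner, Li, and Sung [12] removed full regularity, using sufficiently many sweeps of a block-preconditioned smoother. Results with few sweeps use additional structure. Chen [13] treats patch relaxation for nested divergence-free spaces, and Kanschat and Mao [14] treat a variable V-cycle for divergence-conforming elements. Notay [15] proves two-grid bounds after an algebraic transformation of the system. To our knowledge, no published multilevel result covers one Uzawa or IBSR sweep for Taylor–Hood or stabilized equal-order elements.

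We answer the first question affirmatively, and show that only the pressure weight, $\sigma$, has to be restricted. Fix the numbers of pre- and post-relaxation sweeps, with total $\nu\ge1$, and take a standard velocity relaxation. For $\sigma\le\sigma_0$, the error after $m$ W-cycles is at most $C(1-c\sigma)^m$ times the initial error, with $\sigma_0$, $c$, and $C$ independent of the number of levels (Theorem 5.2). The meshes are uniformly refined and the spaces are nested. The domain need not be convex, and only the finest discretization must be stable. For symmetric cycles, the convergence factor is $1-\nu\sigma\lambda_*+o(\sigma)$, where $\lambda_*$ does not depend on the velocity relaxation or on the coarse-grid stabilization (Theorem 5.3). In the periodic setting of [1], with Uzawa relaxation or IBSR, we find $\lambda_*=1/9$ for both stabilized discretizations and $\lambda_*=10/99$ for $Q_2$–$Q_1$ (Theorem 6.1).

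The threshold $\sigma_0$ is not explicit, so these results do not certify LFA-optimized pressure weights. The coarsest grid is treated by relaxation, and Remark 5.1 explains why. V-cycles and exact Braess–Sarazin relaxation are not covered.

Slowing the pressure until the velocity can follow it is a familiar idea for single-level inexact Uzawa methods, see for example [16]. It does not apply directly here. A W-cycle visits the grid $j$ levels below the finest $2^j$ times, so the pressure on coarse grids is never slow, whatever the value of $\sigma$. We therefore compare the cycle with a decoupled iteration, and prove that the discrepancy contracts across a fixed, large number of levels. We use subspace correction theory [4], a weighted form of the additive operator of Bramble, Pasciak, and Xu [17], and the conjugation argument of Combes and Thomas [18].

Section 2 describes the discretizations and relaxation schemes, and Section 3 collects their basic properties. The two decoupled iterations are studied in Section 4. Convergence is proved in Section 5 and compared with LFA in Section 6. Section 7 concludes.

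## 2. Discretizations and relaxation schemes

### 2.1. Stable and stabilized discretizations

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded, connected Lipschitz polytope with no-slip boundary conditions, or the periodic unit square. Let $\mathcal T_0,\dots,\mathcal T_L$, $L\ge1$, be uniformly shape-regular meshes of simplices or parallelotopes, obtained by uniform refinement, with mesh sizes $h_k=2^{-k}h_0$. We set

$$
a(u,v)=\int_\Omega\mu\,\nabla u:\nabla v,\qquad b(v,q)=-\int_\Omega q\,\nabla\cdot v,
$$

where $\mu>0$ is constant on each element of $\mathcal T_0$.

The velocity spaces $\mathcal V_k$ consist of continuous Lagrange elements of fixed degree. The pressure spaces $\mathcal Q_k$ consist of continuous or discontinuous piecewise polynomials of fixed degree. Both families are nested. Pressures are taken modulo constants and represented with mean zero, as are velocities in the periodic case. In nodal bases, the matrix on level $k$ is

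$$
\begin{pmatrix}A&B^T\\ B&-C\end{pmatrix},
$$

where $C$ represents a symmetric form $c_k$. We write $M_p$ for the pressure mass matrix.

The symbols $\lesssim$, $\simeq$, and $O(\cdot)$ hide constants that are independent of $L$, of the level, and of $\sigma$. These may depend on $\Omega$, $\mathcal T_0$, $\mu$, the polynomial degrees, the numbers of sweeps, and the constants in Assumptions 2.1 and 2.2.

**Assumption 2.1.** On every level, with sums over the elements and interior faces of $\mathcal T_k$,

$$
0\le c_k(q,q)\lesssim h_k^2\sum_T\|\nabla q\|_{L^2(T)}^2+h_k\sum_F\|[q]\|_{L^2(F)}^2 .
$$

On the finest level, $BA^{-1}B^T+C\gtrsim M_p$ on pressures with mean zero.

This includes inf-sup stable pairs with $c_k=0$, such as Taylor–Hood elements. It also includes the Poisson-stabilized (PoSD) and projection-stabilized (PrSD) discretizations of [1], whose stability is treated in [19, 20]. The coarse forms may be rediscretized, inherited from $c_L$ (Galerkin coarsening), or zero.

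### 2.2. Block-structured relaxation

On each level, choose an approximation $\hat A$ of $A$ and a symmetric matrix $D_p$.

**Assumption 2.2.** On level $k$, we have $D_p\simeq M_p$ and

$$
\hat A+\hat A^T-A\gtrsim h_k^{d-2}I,\qquad \|\hat A\|_2\lesssim h_k^{d-2}.
$$

Gauss–Seidel in any ordering satisfies this, since $\hat A+\hat A^T-A=\operatorname{diag}(A)$. So does weighted Jacobi, if the weight is bounded away from $0$ and from its stability limit. In particular, the optimal weight $8/9$ found in [1] for $Q_1$ elements is allowed.

Given residuals $(r_u,r_p)$ and $0<\sigma\le1$, let

$$
\tilde u=\hat A^{-1}r_u,\qquad \tilde p=\sigma D_p^{-1}(B\tilde u-r_p).
$$

One sweep adds the following corrections, where $h=h_k$.

| Scheme | Velocity correction | Pressure correction | $\hat T_k$ |
|---|---|---|---|
| Uzawa | $\tilde u$ | $\tilde p$ | $D_p^{-1}$ |
| IBSR | $\tilde u-\hat A^{-1}B^T\tilde p$ | $\tilde p$ | $D_p^{-1}$ |
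| Distributive | $\tilde u-h^{2-d}B^T\tilde p$ | $h^2D_p^{-1}A_p\tilde p$ | $h^2D_p^{-1}A_pD_p^{-1}$ |

In each case, $-\sigma\hat T_k$ is the block that maps $r_p$ to the pressure correction. For distributive relaxation, we require continuous linear or multilinear pressures. There, $A_p$ is the pressure Laplacian and $D_p$ is the lumped mass matrix. Any sweep may be replaced by its transpose.

The W$(\nu_1,\nu_2)$-cycle on level $k\ge1$ performs $\nu_1$ sweeps, two cycles on level $k-1$ for the restricted residual equation, and $\nu_2$ sweeps. It uses finite-element interpolation and its transpose. On level $0$, it performs only the sweeps. We fix $\nu=\nu_1+\nu_2\ge1$, and write $E$ for the error-propagation operator on level $L$.

## 3. Multilevel preliminaries

### 3.1. Definitions and notations

We equip $\mathcal V=\mathcal V_L$ with the inner product $a$, and $\mathcal Q=\mathcal Q_L$ with the $L^2$ inner product. Norms and adjoints refer to these, and $\mathcal X_k=\mathcal V_k\times\mathcal Q_k$. Let $P_k$ and $\Pi_k$ be the orthogonal projections onto $\mathcal V_k$ and $\mathcal Q_k$, and let $\Delta_k=\Pi_k-\Pi_{k-1}$. The spaces on level $-1$ are $\{0\}$.

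We identify residuals with their Riesz representatives, so restriction is orthogonal projection. An operator on a subspace is extended by zero on its orthogonal complement, and its negative powers are taken on that subspace.

Define $U:\mathcal Q\to\mathcal V$ by $a(Uq,v)=b(v,q)$. Let $U_k=P_kU\Pi_k$, let $C_k$ represent $c_k$, and let $S_k=U_k^*U_k+C_k$. The system operator on level $k$ is

$$
K_k=\begin{pmatrix}P_k&U_k\\U_k^*&-C_k\end{pmatrix}
=Z_k^*J\begin{pmatrix}P_k&0\\0&S_k\end{pmatrix}Z_k,
\qquad
Z_k=\begin{pmatrix}I&U_k\\0&I\end{pmatrix},\quad
J=\begin{pmatrix}I&0\\0&-I\end{pmatrix}.
\tag{3.1}
$$

We write $S=S_L$. Then $\|U\|\lesssim1$, and $S\simeq I$ by Assumption 2.1.

Applying the approximate inverse $Y_1$ and then $Y_2$ to a system with operator $K$ gives the approximate inverse

$$
Y_2\circ_KY_1=Y_1+Y_2-Y_2KY_1.
\tag{3.2}
$$

Thus the approximate inverses of the W-cycle satisfy $\mathcal B_{-1}=0$ and

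$$
\mathcal B_k=(\text{post-sweeps})\circ_{K_k}\big(\mathcal B_{k-1}\circ_{K_{k-1}}\mathcal B_{k-1}\big)\circ_{K_k}(\text{pre-sweeps}),
\tag{3.3}
$$

and $E=I-\mathcal B_LK_L$.

**Definition 3.1.** A *velocity sweep* on level $k$ is the operator $R$ on $\mathcal V_k$ that represents $\hat A^{-1}$ or $\hat A^{-T}$. Its *gain* at the error $x$ is $g(x)=\|x\|^2-\|(I-R)x\|^2$. The *velocity cycle* is the W-cycle for the form $a$ alone, built from these sweeps. Its approximate inverse on level $k$ is $G_k$.

**Definition 3.2.** Let $T_k$ be the operator on $\mathcal Q_k$ that represents $\hat T_k$. The *pressure flow* is given by

$$
M_k=\nu\sigma\sum_{j\le k}2^{k-j}T_j,\qquad F_k(t)=e^{-tM_kS},\qquad \Phi_k(t)=\int_0^tF_k(\tau)M_k\,d\tau .
$$

We write $\lambda_*$ for the smallest eigenvalue of $\big(\sum_{j\le L}2^{L-j}T_j\big)S$.

Note that $\Phi_k(t)$ is a symmetric operator on $\mathcal Q_k$, and that $F_k(t)=I-\Phi_k(t)S$.

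### 3.2. Properties of the discretization and relaxation operators

**Lemma 3.1.** There is $\gamma\in(0,1/2)$ such that, for $j\le k$ and $q\in\mathcal Q_j$,

$$
\|(I-P_k)Uq\|^2+(C_kq,q)\lesssim2^{-2\gamma(k-j)}\|q\|^2 .
$$

*Proof.* For $|t|<1/2$, multiplication by $\mu$ is bounded on $H^t(\Omega)$. Hence the operator of $a$ is bounded from $H_0^{1+t}$ to $H^{-1+t}$, or between the corresponding periodic spaces. It is invertible at $t=0$. Shneiberg's theorem [21] states that an operator bounded between complex interpolation scales, and invertible at an interior point, is invertible nearby. So it is invertible at some $t=\gamma\in(0,1/2)$.

The continuous solution $z$ of $a(z,\cdot)=b(\cdot,q)$ therefore satisfies $\|z\|_{H^{1+\gamma}}\lesssim\|q\|_{H^\gamma}\lesssim h_j^{-\gamma}\|q\|$. Since $Uq$ is the Ritz projection of $z$,

$$
\|(I-P_k)Uq\|\le\operatorname{dist}(z,\mathcal V_k)\lesssim(h_k/h_j)^\gamma\|q\|.
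$$

Inverse estimates on $\mathcal T_j$ and Assumption 2.1 give $(C_kq,q)\lesssim(h_k/h_j)\|q\|^2$. ∎

The next lemma is standard [4]. We include the proof because we need the gains explicitly.

**Lemma 3.2.** Every velocity sweep $R$ on level $k$ satisfies

$$
\|P_jRx\|^2\lesssim2^{-(k-j)}g(x),\qquad j\le k .
\tag{3.4}
$$

There is $\rho_A<1$, independent of $k$ and $L$, with $\|(I-G_k)x\|\le\rho_A\|x\|$ for $x\in\mathcal V_k$. The same holds for the adjoint cycle.

*Proof.* Integration by parts on the elements of $\mathcal T_j$, with trace and inverse estimates, gives

$$
|a(v,w)|\lesssim2^{-(k-j)/2}\|v\|\,h_k^{-1}\|w\|_{L^2},\qquad v\in\mathcal V_j,\ w\in\mathcal V_k .
\tag{3.5}
$$

For the correction $\xi=\hat A^{-1}Ax$, we have $g(x)=\xi^T(\hat A+\hat A^T-A)\xi\gtrsim h_k^{-2}\|\xi\|_{L^2}^2$. This proves (3.4). With the bound on $\|\hat A\|_2$, it also gives

$$
|a(x,w)|\lesssim g(x)^{1/2}h_k^{-1}\|w\|_{L^2},\qquad w\in\mathcal V_k .
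\tag{3.6}
$$

Suppose that $\nu_1\ge1$. The cycle starts with $\nu_1$ sweeps on each of the levels $k,\dots,0$. Let $\xi_j$ and $g_j$ be their total correction and gain on level $j$, and let $y$ be the resulting error. Then $\|\xi_j\|^2\lesssim g_j$, and the error before the first sweep on level $j$ is $y+\sum_{i\le j}\xi_i$.

By the stable multilevel decomposition [4, 22], we can write $y=\sum_jv_j$ with $v_j\in\mathcal V_j$ and $\sum_jh_j^{-2}\|v_j\|_{L^2}^2\lesssim\|y\|^2$. By (3.5) and (3.6),

$$
\|y\|^2=\sum_ja(y,v_j)\lesssim\sum_j\sum_{i\le j}2^{-(j-i)/2}g_i^{1/2}h_j^{-1}\|v_j\|_{L^2}\lesssim\Big(\sum_ig_i\Big)^{1/2}\|y\| .
$$

Thus $\|y\|^2\lesssim\|x\|^2-\|y\|^2$. The remaining sweeps do not increase the norm.

The adjoint cycle is a velocity cycle with $\nu_1$ and $\nu_2$ exchanged, and it has the same norm. This covers $\nu_1=0$. ∎

**Lemma 3.3.** The approximate inverse of each sweep on level $k$ has the form

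$$
\begin{pmatrix}R&0\\0&-\sigma T_k\end{pmatrix}
+\begin{pmatrix}O(\sigma)&O(\sigma)\\O(\sigma)&O(\sigma^2)\end{pmatrix},
\tag{3.7}
$$

where $R$ is a velocity sweep. Moreover, $T_k$ is symmetric, $0\le T_k\lesssim\Pi_k$, and $\sum_{j\le k}T_j\gtrsim\Pi_k$.

*Proof.* The matrices $\hat A^{-1}$, $h^{2-d}I$, $D_p^{-1}$, $B$, and $h^2A_p$ represent uniformly bounded operators. This gives (3.7) and the upper bound on $T_k$. For Uzawa relaxation and IBSR, $T_k\simeq\Pi_k$.

For distributive relaxation, let $q\in\mathcal Q_k$ and $\tilde q=D_p^{-1}M_pq$. Then $(T_kq,q)=h_k^2\|\nabla\tilde q\|_{L^2}^2$ and $M_p(q-\tilde q)=(D_p-M_p)\tilde q$. The matrix $D_p-M_p$ is a graph Laplacian, bounded by constant multiples of both $M_p$ and $h_k^2A_p$. Hence $\|q-\tilde q\|\lesssim h_k\|\nabla\tilde q\|_{L^2}$. The same bound holds for $\|\Delta_k\tilde q\|$, by approximation or, if $k=0$, by Poincaré's inequality. So $T_k\gtrsim\Delta_k$. ∎

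**Remark 3.1.** Sections 4 and 5 use the relaxation only through Lemmas 3.2 and 3.3. They therefore also cover IBSR with any fixed number of Jacobi sweeps on the approximate Schur complement, which multiplies $T_k$ by that number. They cover a fixed outer weight $\omega$ as in [1] if $\hat A/\omega$ satisfies Assumption 2.2, with $T_k$ multiplied by $\omega$.

## 4. The decoupled iterations

We need to know how a perturbation, inserted at each visit to a coarse level, affects the outcome of a cycle on a much finer level. The estimates in this section say that the input to such a perturbation is square-summable over the visits, and small in the second half of the cycle.

### 4.1. The velocity cycle

Let $0\le l<k$, $N=k-l$, and $n=2^N$. The velocity cycle on level $k$ visits level $l$ exactly $n$ times. For $0\le i<n$, write

$$
I-G_k=E_i^+(I-G_l)E_i^-,
$$

where $E_i^-$ collects the sweeps before visit $i$, and $E_i^+$ those after it.

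**Lemma 4.1.** With constants independent of $N$,

$$
\sum_{i<n}\|P_lE_i^-x\|^2\lesssim\|x\|^2,\qquad
\sum_{n/2\le i<n}\|P_lE_i^-x\|^2\lesssim N^{-1}\|x\|^2 .
$$

The same bounds hold with $E_i^-$ replaced by $(E_{n-1-i}^+)^*$.

*Proof.* Run the cycle from the error $x$, and let $g_m$ be the total gain of all sweeps on level $m$. Then $\sum_mg_m\le\|x\|^2$. For $l\le j<k$, let $e_{j,i}$ be the norm of the $\mathcal V_j$-component of the error at the start of visit $i$ to level $j$. By Lemma 3.2, the gain of that whole visit lies between $(1-\rho_A^2)e_{j,i}^2$ and $e_{j,i}^2$. Taking $j=l$ proves the first bound.

Let $\Theta_j=\sum_{i\ge2^{k-j-1}}e_{j,i}^2$ be the sum over the second half of the cycle. Each visit to level $l$ in the second half lies within a visit to level $j$ in the second half. Comparing gains gives

$$
(1-\rho_A^2)\Theta_l\le\Theta_j .
\tag{4.1}
$$

Between consecutive visits to level $j$, there are at most $\nu$ sweeps on each level $m>j$. By (3.4) and the Cauchy–Schwarz inequality,

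$$
e_{j,i+1}\le\rho_Ae_{j,i}+\eta_i,\qquad \sum_i\eta_i^2\lesssim\sum_{m>j}2^{-(m-j)/2}g_m .
$$

Young's convolution inequality then yields

$$
\Theta_j\lesssim\rho_A^{2^{k-j}}\|x\|^2+\sum_{m>j}2^{-(m-j)/2}g_m .
$$

Hence $\sum_{j=l}^{k-1}\Theta_j\lesssim\|x\|^2$, and (4.1) gives $N\Theta_l\lesssim\|x\|^2$. The last claim is the same result for the adjoint cycle. ∎

### 4.2. The pressure flow

The pressure component $\Delta_jq$ evolves at a rate of about $\sigma2^{k-j}$ per cycle on level $k$. We accordingly define, on $\mathcal Q_k$,

$$
\Lambda_k=\sigma\sum_{j\le k}2^{k-j}\Delta_j,\qquad
\Gamma_k(t)=t\Lambda_k(I+t\Lambda_k)^{-1},\qquad \Gamma_k=\Gamma_k(1).
$$

These operators commute with each other, and $\Gamma_k(t)$ increases with $t$. We have $\sigma/2\le\Gamma_k\le1$, and $\Gamma_k(t)=\Gamma_l(2^{k-l}t)$ on $\mathcal Q_l$.

For $s=1/2$, the estimates of the next lemma follow from the spectral theorem. We need $s>1/2$, so that the decay rate is square-summable.

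**Lemma 4.2.** We have $M_k\simeq\Lambda_k$. There is $s\in(1/2,5/8]$, independent of $k$, $L$, and $\sigma$, such that for all $t>0$,

$$
\|\Gamma_k(t)^{-s}\Phi_k(t)\Gamma_k(t)^{s-1}\|\lesssim1,\qquad
\|\Gamma_k(t)^{-s}F_k(t)\Lambda_k^s\|\lesssim t^{-s}.
\tag{4.2}
$$

*Proof.* We work on $\mathcal Q_k$, replace $S$ by $\Pi_kS\Pi_k$, and drop the index $k$. The bound $M\lesssim\Lambda$ follows from $T_j\lesssim\Pi_j$. The reverse bound follows from $\sum_{i\le j}T_i\gtrsim\Pi_j$ by summation by parts.

Let $H_\eta=\Lambda^{-1/2-\eta}M\Lambda^{-1/2+\eta}$ for $0\le\eta\le1/8$. Since $T_m\Delta_j=0$ for $m<j$, we have $\|\Delta_iH_0\Delta_j\|\lesssim2^{-|i-j|/2}$. Passing from $H_0$ to $H_\eta$ multiplies this block by $2^{\eta(i-j)}$. Schur's test gives $\|H_\eta-H_0\|\lesssim\eta$. As $H_0\simeq I$, we also have $\|H_\eta^{-1}-H_0^{-1}\|\lesssim\eta$ for small $\eta$.

Let $z\ne0$ with $|\arg z|\le3\pi/4$. Put $r=|z|$ and $\Gamma=\Gamma(1/r)$, so that $\Gamma=\Lambda(I-\Gamma)/r$. Then

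$$
\begin{aligned}
\mathcal A_\eta&:=\Gamma^{1/2-\eta}(zM^{-1}+S)\Gamma^{1/2+\eta}\\
&=\frac zr(I-\Gamma)^{1/2-\eta}H_\eta^{-1}(I-\Gamma)^{1/2+\eta}+\Gamma^{1/2-\eta}S\,\Gamma^{1/2+\eta}.
\end{aligned}
$$

The Hermitian part of $e^{-\mathrm i(\arg z)/2}\mathcal A_0$ is bounded below by a constant multiple of $(I-\Gamma)+\Gamma=I$. Also, $\|\mathcal A_\eta-\mathcal A_0\|\lesssim\eta$, because $|x^{1/2\pm\eta}-x^{1/2}|\lesssim\eta$ on $[0,1]$. Fix $\eta>0$ so small that $\mathcal A_\eta$ is uniformly invertible, and let $s=1/2+\eta$. With $\Psi(z)=(zM^{-1}+S)^{-1}$, we obtain

$$
\|\Gamma^{-s}\Psi(z)\Gamma^{s-1}\|\lesssim1,\qquad
\|\Gamma^{1-s}M^{-1}\Lambda^s\|\le r^{s-1}\|H_\eta^{-1}\|\lesssim r^{s-1}.
\tag{4.3}
$$

We now use

$$
\Phi(t)=\frac1{2\pi\mathrm i}\int e^{zt}\Psi(z)\frac{dz}z,\qquad
F(t)=\frac1{2\pi\mathrm i}\int e^{zt}\Psi(z)M^{-1}dz .
$$

The contour consists of the rays $\arg z=\pm3\pi/4$, $|z|\ge1/t$, and the arc $|z|=1/t$ joining them through the positive axis. On it, $\Gamma(1/r)\le\Gamma(t)$. The integrals of $|e^{zt}|r^{-1}$ and $|e^{zt}|r^{s-1}$ are $O(1)$ and $O(t^{-s})$, respectively. So (4.3) implies (4.2). ∎

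Since $\Delta_L\ne0$, the equivalence $M_L\simeq\Lambda_L$ also shows that $\lambda_*\simeq1$.

## 5. Convergence of the monolithic W-cycle

### 5.1. Decoupling

Let $\kappa=\gamma/2$, so that $\kappa<1-s$. The change of variables in (3.1) block-diagonalizes $K_k$. We measure how far it is from block-diagonalizing the cycle.

**Definition 5.1.** With $W_k=\operatorname{diag}(P_k,\Gamma_k^s)$, the *discrepancy* on level $k$ and its size are

$$
D_k=Z_k\mathcal B_kZ_k^*J-\operatorname{diag}\big(G_k,\Phi_k(1)\big),\qquad
\delta_k=\|W_k^{-1}D_kW_k^{-1}\|,
$$

with $\delta_{-1}=0$.

**Lemma 5.1.** Let $N\ge1$, $l\ge-1$, and $k=l+N\le L$. If $\delta_l\le1$, then

$$
\delta_k\le C_*N^{-1/2}\delta_l+C(N)\big(\delta_l^2+\sigma^\kappa\big).
$$

Here $C_*$ is independent of $N$, and both constants are independent of $l$, $L$, and $\sigma$.

*Proof.* Let $n=2^N$, $\Gamma=\Gamma_k$, $W=W_k$, and $\widetilde W=\operatorname{diag}(P_k,\Gamma^{1-s})$. For operators on $\mathcal X_k$, define

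$$
|Y|=\|W^{-1}YW^{-1}\|,\qquad
\langle Y\rangle=\max\big\{\|W^{-1}Y\widetilde W^{-1}\|,\ \|\widetilde W^{-1}YW^{-1}\|\big\}.
$$

Since $W\le\widetilde W$, we have $\|\widetilde W^{-1}Y\widetilde W^{-1}\|\le\langle Y\rangle\le|Y|$. Therefore, for $r\ge2$,

$$
|Y_rX_{r-1}Y_{r-1}\cdots X_1Y_1|\le\prod_i\langle Y_i\rangle\prod_i\|\widetilde WX_i\widetilde W\| .
\tag{5.1}
$$

We write $O_N(\epsilon)$ for an operator with $|\cdot|\le C(N)\epsilon$.

*Step 1: expansion.* Unroll (3.3) down to level $l$. This writes $\mathcal B_k$ as a composition of $n$ copies of $\mathcal B_l$ and $\nu(n-1)$ sweeps, which we call its factors. By (3.2), $\mathcal B_k$ is the sum, over all nonempty subsequences $Y_1,\dots,Y_r$ of the factors, of

$$
(-1)^{r-1}Y_rK_{m_{r-1}}Y_{r-1}\cdots K_{m_1}Y_1 .
\tag{5.2}
$$

Here $l\le m_i\le k$, and both $Y_i$ and $Y_{i+1}$ are operators on $\mathcal X_{m_i}$. The number of terms depends only on $N$ and $\nu$.

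*Step 2: change of variables.* We apply the map $Y\mapsto Z_kYZ_k^*J$ to (5.2). For $l\le m\le k$ and $q\in\mathcal Q_m$, let

$$
\mathcal N_m(q)^2=\|(I-P_m)Uq\|^2+(C_mq,q)+(C_Lq,q).
$$

Lemma 3.1 and $\Gamma^{1-s}\le\Lambda_k^\kappa$ give

$$
\mathcal N_m(\Pi_m\Gamma^{1-s}q)\lesssim\sum_{j\le m}2^{-\gamma(m-j)}(\sigma2^{k-j})^\kappa\|q\|\lesssim(n\sigma)^\kappa\|q\| .
\tag{5.3}
$$

There are three kinds of operator to transform.

(a) Between two operators on $\mathcal X_m$, we may replace $K_m$ by $K_k+\operatorname{diag}(0,C_k-C_m)$. The transformed factors act on $\mathcal V_k\times\mathcal Q_m$. By (3.1), the operator between them can be taken to be $\operatorname{diag}(I,S+H_m)$, where

$$
H_m=\Pi_m\big(C_m-C_L-U^*(I-P_k)U\big)\Pi_m .
$$

By (5.3), $\|\Gamma^{1-s}H_m\Gamma^{1-s}\|\lesssim(n\sigma)^{2\kappa}$.

(b) A sweep on level $m$ becomes $\operatorname{diag}(R,\sigma T_m)$ plus a remainder of the same form as in (3.7). Since $\Gamma\ge\sigma/2$, the remainder is $O_N(\sigma^{1-s})$, and $\langle\operatorname{diag}(R,\sigma T_m)\rangle\lesssim1$.

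(c) Let $Y=Z_l\mathcal B_lZ_l^*$. On $\mathcal Q_l$ we have $\Gamma_l\le\Gamma$, so $|D_l|\le\delta_l$. By (4.2) and the symmetry of $\Phi_l(1)$, both $\langle\operatorname{diag}(G_l,\Phi_l(1))\rangle$ and $\langle Y\rangle$ are bounded. On $\mathcal X_l$, we have $Z_k=(I+V)Z_l$, where

$$
V=\begin{pmatrix}0&(P_k-P_l)U\Pi_l\\0&0\end{pmatrix}.
$$

By (5.3), $\|W^{-1}V\widetilde W\|\lesssim(n\sigma)^\kappa$. Hence $VY$, $YV^*$, and $VYV^*$ are $O_N(\sigma^\kappa)$. A copy of $\mathcal B_l$ thus becomes $\operatorname{diag}(G_l,\Phi_l(1))+D_l+O_N(\sigma^\kappa)$.

Let $\mathcal K=\operatorname{diag}(I,S)$. By (5.1) and (a)–(c), $Z_k\mathcal B_kZ_k^*J$ differs by $O_N(\sigma^\kappa)$ from the $\circ_{\mathcal K}$-composition of the factors

$$
\operatorname{diag}\big(G_l,\Phi_l(1)\big)+D_l\qquad\text{and}\qquad\operatorname{diag}(R,\sigma T_m),
$$

taken in their original order. We expand this composition in $D_l$. By (5.1), the terms of degree at least two are $O_N(\delta_l^2)$.

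*Step 3: terms without $D_l$.* These are block diagonal, and their velocity blocks sum to $G_k$. In the pressure block, the terms without sweeps sum to $\Phi_l(n)$. The terms consisting of a single sweep sum to $M_k-nM_l$. Every other term has at least two factors, one of which is a sweep. For $0\le t\le1$, Lemma 4.2 and $\Gamma\ge\sigma/2$ give

$$
\|\Gamma^{-s}\Phi_k(t)\|+\|\Gamma^{-s}\Phi_l(nt)\|\lesssim1,\qquad
\|\Gamma^{-s}\sigma T_m\|\lesssim\sigma^{1-s}.
\tag{5.4}
$$

By symmetry, the same bounds hold with $\Gamma^{-s}$ on the right. So each of these other terms is $O_N(\sigma^{1-s})$.

Duhamel's formula for $e^{-nM_lS}-e^{-M_kS}$ reads

$$
\Phi_k(1)-\Phi_l(n)=\int_0^1\big(I-\Phi_k(1-t)S\big)(M_k-nM_l)\big(I-S\Phi_l(nt)\big)\,dt .
$$

By (5.4), the right side is $M_k-nM_l+O_N(\sigma^{1-s})$. The terms without $D_l$ therefore sum to $\operatorname{diag}(G_k,\Phi_k(1))+O_N(\sigma^{1-s})$. This completes the proof if $l=-1$.

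*Step 4: terms linear in $D_l$.* These sum to $\sum_{i<n}Y_i^+D_lY_i^-$. Here $Y_i^+$ is the product of the operators $I-Y\mathcal K$ over the block-diagonal factors $Y$ after copy $i$. Likewise, $Y_i^-$ is the product of the operators $I-\mathcal KY$ over those before it. By (5.4), deleting the sweeps $\sigma T_m$ from these products changes the sum by $O_N(\sigma^{1-s})$. We may thus take

$$
Y_i^+=\operatorname{diag}\big(E_i^+,F_l(n-1-i)\big),\qquad
Y_i^-=\operatorname{diag}\big(E_i^-,F_l(i)^*\big).
$$

For unit vectors $x,y\in\mathcal X_k$, put

$$
\alpha_i=\|W_lY_i^-W^{-1}x\|,\qquad \beta_i=\|W_l(Y_i^+)^*W^{-1}y\|.
$$

On $\mathcal Q_l$, we have $\Gamma_l\le\Lambda_l$ and $\Gamma_l(i)\le\Gamma$ for $i\le n$. So (4.2) gives $\|\Gamma^{-s}F_l(i)\Gamma_l^s\|\lesssim(1+i)^{-s}$ for $1\le i\le n$, and the case $i=0$ is immediate. Since $s>1/2$, this bound is square-summable, and

$$
\sum_{i\ge n/2}(1+i)^{-2s}\lesssim 2^{(1-2s)N}\lesssim N^{-1}.
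$$

Together with Lemma 4.1, this shows that

$$
\sum_{i<n}(\alpha_i^2+\beta_i^2)\lesssim1,\qquad
\sum_{i\ge n/2}\alpha_i^2+\sum_{i<n/2}\beta_i^2\lesssim N^{-1},
$$

with constants independent of $N$. Applying the Cauchy–Schwarz inequality to each half gives $\sum_i\alpha_i\beta_i\lesssim N^{-1/2}$. Hence $\big|\sum_iY_i^+D_lY_i^-\big|\le C_*N^{-1/2}\delta_l$. ∎

**Theorem 5.1.** Under Assumptions 2.1 and 2.2, there is $\sigma_0>0$, independent of $L$, such that $\delta_k\lesssim\sigma^\kappa$ for all $k\le L$ and $0<\sigma\le\sigma_0$.

*Proof.* Fix $N$ with $C_*N^{-1/2}\le1/4$, and let $C'=\max\{1,C(1),\dots,C(N)\}$. Choose $\sigma_0$ with $8C'^2\sigma_0^\kappa\le1$. Lemma 5.1 with $l=-1$ gives $\delta_k\le C'\sigma^\kappa$ for $k<N$. If $\delta_l\le2C'\sigma^\kappa$, then $C'\delta_l\le1/4$, and so

$$
\delta_{l+N}\le\tfrac12\delta_l+C'\sigma^\kappa\le2C'\sigma^\kappa .
$$

The claim follows by induction. ∎

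### 5.2. Convergence factors

Let $\lambda=\nu\sigma\lambda_*\simeq\sigma$ be the smallest eigenvalue of $M_LS$, and put

$$
\mathcal E=Z_LEZ_L^{-1},\qquad
\mathcal F=\operatorname{diag}\big(I-G_L,\ e^{-M_LS}\big),\qquad W=W_L .
$$

With $\mathcal K=\operatorname{diag}(I,S)$, (3.1) and Theorem 5.1 give

$$
\mathcal E=\mathcal F-W\widetilde DW\mathcal K,\qquad\|\widetilde D\|\lesssim\sigma^\kappa .
\tag{5.5}
$$

The bound $\sigma^\kappa$ is much larger than the gap $\lambda$ between the spectrum of $\mathcal F$ and $1$. It is the weights $W$ that keep the perturbation from closing this gap.

**Theorem 5.2.** Let Assumptions 2.1 and 2.2 hold, and consider the W$(\nu_1,\nu_2)$-cycle of Section 2.2 with $\nu_1+\nu_2\ge1$. There are $\sigma_0,c,C>0$, independent of $L$, such that for $0<\sigma\le\sigma_0$ and all $m\ge0$,

$$
\|\mathcal E^m-\mathcal F^m\|\le C\sigma^\kappa e^{-\lambda m/2},\qquad
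\|E^m\|\le C(1-c\sigma)^m .
$$

The norm is that of $H^1\times L^2$.

*Proof.* Write $F=F_L$ and $\Gamma=\Gamma_L$. We have $SF(t)=F(t)^*S$, so $\|F(t)\|\lesssim e^{-\lambda t}$. With (4.2), this gives $\|F(t)\Gamma^s\|\lesssim(1+t)^{-s}$. We split $F(j)=F(j/4)F(j/2)F(j/4)$, and use $\|(I-G_L)^j\|\le\rho_A^j$ for the velocity. For small $\sigma$, this yields

$$
\|\mathcal F^jW\|+\|W\mathcal K\mathcal F^j\|\lesssim(1+j)^{-s}e^{-\lambda j/2},\qquad
\|W\mathcal K\mathcal F^jW\|\lesssim(1+j)^{-2s}e^{-\lambda j/2}.
$$

By (5.5),

$$
\mathcal E^m=\mathcal F^m-\sum_{i<m}\mathcal F^{m-1-i}W\widetilde D\,W\mathcal K\mathcal E^i .
\tag{5.6}
$$

The numbers $y_m=e^{\lambda m/2}\|W\mathcal K\mathcal E^m\|$ therefore satisfy

$$
y_m\lesssim(1+m)^{-s}+\sigma^\kappa\sum_{i<m}(m-i)^{-2s}y_i .
$$

Take the $\ell^2$ norm over a finite range of $m$. Since $2s>1$, Young's inequality allows the last term to be absorbed for small $\sigma$. Hence $\sum_my_m^2\lesssim1$. Returning to (5.6),

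$$
e^{\lambda m/2}\|\mathcal E^m-\mathcal F^m\|\lesssim\sigma^\kappa\sum_{i<m}(m-i)^{-s}y_i\lesssim\sigma^\kappa .
$$

The second estimate follows because $\|\mathcal F^m\|\lesssim e^{-\lambda m}$ and $\|Z_L^{\pm1}\|\lesssim1$. ∎

Since $d\ge2$, one W-cycle has linear cost. For fixed $\sigma\le\sigma_0$, the error is therefore reduced by a factor $\epsilon\le1/2$ in $O(\dim\mathcal X_L\,|\log\epsilon|)$ operations.

We call the cycle *symmetric* if its post-sweeps are the transposes of its pre-sweeps, in reverse order. Then $\mathcal B_L=\mathcal B_L^*$. An example is IBSR with symmetric $\hat A$ and $\nu_1=\nu_2$.

**Theorem 5.3.** Under the hypotheses of Theorem 5.2, with a possibly smaller $\sigma_0$, the spectral radius satisfies

$$
\rho(E)\le1-\nu\sigma\lambda_*+C\sigma^{1+\kappa}.
$$

If the cycle is symmetric, then also $\rho(E)\ge1-\nu\sigma\lambda_*-C\sigma^{1+\kappa}$. The constants are independent of $L$.

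*Proof.* Let $X=S^{1/2}M_LS^{1/2}$, $\tau=1-e^{-\lambda}$, and $\Phi=\Phi_L(1)=S^{-1/2}(I-e^{-X})S^{-1/2}$. Since $x/(1+x)\le1-e^{-x}$ for $x\ge0$,

$$
\Gamma_L^{2s}\le(\Lambda_L^{-1}+I)^{-1}\lesssim(M_L^{-1}+S)^{-1}\le\Phi .
\tag{5.7}
$$

Put $\eta=C'\sigma^\kappa$, where $C'$ is a large constant, and take $\sigma$ so small that $\eta<1$.

Suppose that $\mathcal E$ has an eigenvalue $\zeta$ with $|\zeta|\ge1-(1-\eta)\tau$. For $x\ge\lambda$, we then have $|\zeta-e^{-x}|\ge\eta(1-e^{-x})$. By (5.7) and the spectral theorem, the pressure block of $W\mathcal K(\zeta-\mathcal F)^{-1}W$ is $O(1/\eta)$. Its velocity block is $O(1)$. If $v$ is an eigenvector, (5.5) gives

$$
W\mathcal Kv=-W\mathcal K(\zeta-\mathcal F)^{-1}W\widetilde D\,(W\mathcal Kv).
$$

Thus $1\lesssim\sigma^\kappa/\eta$, which is false for large $C'$. As $\tau=\nu\sigma\lambda_*+O(\sigma^2)$, the upper bound follows.

For a symmetric cycle, consider the symmetric operator

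$$
\mathcal H(t)=Z_L\mathcal B_LZ_L^*-t\operatorname{diag}(I,-S^{-1}).
$$

It is singular exactly when $1-t$ is an eigenvalue of $E$. By Theorem 5.1 and (5.7), its quadratic form at $(w,q)$ is

$$
(G_Lw,w)-t\|w\|^2-(\Phi q,q)+t(S^{-1}q,q)+O(\sigma^\kappa)\big(\|w\|^2+(\Phi q,q)\big),
$$

where $(G_Lw,w)\ge(1-\rho_A)\|w\|^2$. At $t=0$, the form is negative definite on $\{0\}\times\mathcal Q$. So $\mathcal H(0)$ has at most $\dim\mathcal V$ positive eigenvalues.

Choose $q_1\ne0$ with $\Phi q_1=\tau S^{-1}q_1$. At $t=(1+\eta)\tau$, the form is positive definite on $\mathcal V\times\operatorname{span}\{q_1\}$. Hence $\mathcal H(t)$ is singular for some $t\in[0,(1+\eta)\tau)$, which proves the lower bound. ∎

**Remark 5.1.** With no-slip conditions, an exact velocity solve on the coarsest grid, $\hat A=A$, satisfies Assumption 2.2. An exact saddle-point solve there cannot be justified from the properties in Section 3.2 alone. Take $\mathcal V_1=\mathbb R^2$, with $\mathcal V_0$ its first axis, and $\mathcal Q_0=\mathcal Q_1=\mathbb R$. Let $Uq=q(\cos\varphi,\sin\varphi)$ and $R=I$, with no stabilization. At $\sigma=0$, a sweep followed by an exact coarse solve multiplies the pressure error by $-\tan^2\varphi$. For $\pi/4<\varphi<\pi/2$, this iteration diverges for all small $\sigma$, although both levels are stable.

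## 6. Comparison with local Fourier analysis

We now take the setting of [1]: the periodic unit square, square elements, $\mu=1$, and a coarsest mesh of at least $2\times2$ elements. We let $D_p=h_k^2I$. Let $\widetilde S(\theta)$ be the Fourier symbol of $h^{-2}(BA^{-1}B^T+C)$, which is continuous for $\theta\ne0$ modulo $2\pi$. We write $x_i=\cos\theta_i$ and $y_i=2+x_i$.

### 6.1. Stabilized $Q_1$–$Q_1$ discretizations

**Lemma 6.1.** For PoSD and PrSD, with the stabilization parameters of [1], $\widetilde S(\theta)\ge\widetilde S(\pi,\pi)=1/9$.

*Proof.* From the symbols in [1], $\widetilde S=\tilde b/\tilde a+\tilde c$, where

$$
\tilde a=\tfrac23\big[(1-x_1)y_2+(1-x_2)y_1\big],\qquad
\tilde b=\tfrac19\big[(1-x_1^2)y_2^2+(1-x_2^2)y_1^2\big].
$$

For PoSD, $\tilde c=\tilde a/24$. For PrSD, $\tilde c=\tilde a/24+(1-x_1x_2)/12$. At $(\pi,\pi)$, we have $\tilde a=8/3$, $\tilde b=0$, and $\tilde c=1/9$.

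If $\tilde a\ge8/3$, then $\tilde c\ge1/9$. Otherwise $(1+2x_1)(1+2x_2)>1$, which forces $x_1,x_2>-1/3$. Then $(1+x_1)y_2\ge1$ and $(1+x_2)y_1\ge1$, so $\tilde b/\tilde a\ge1/6$. ∎

### 6.2. The stable $Q_2$–$Q_1$ discretization

**Lemma 6.2.** For $Q_2$–$Q_1$, $\widetilde S(\theta)\ge\widetilde S(\pi,\pi)=10/99$.

*Proof.* Scale to $h=1$. At $(\pi,\pi)$, the symbol of the $Q_2$ Laplacian is diagonal, with entry $176/45$ at edge midpoints. The pressure couples only to the first velocity component at midpoints of horizontal edges, and to the second at midpoints of vertical edges. The stencil is $\frac1{18}[-4\ \ 4]$, whose symbol has modulus $4/9$ there. So $\widetilde S(\pi,\pi)=2(4/9)^2\cdot45/176=10/99$.

For the lower bound, continuity allows us to assume $x_1,x_2\ne1$. Write the pressure mode as $p=p_1\otimes p_2$. Let $\phi_i$ be the antiderivative of $p_i$ that is a mode of the same frequency. It is a quadratic spline. In this proof, norms are $L^2$ norms over one cell. The Gram symbols of linear and quadratic B-splines give $\|p_i\|^2=y_i/3$ and

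$$
g_i:=\frac{\|\phi_i\|^2\|p_i'\|^2}{\|p_i\|^4}=\frac{3(y_i^2+9y_i-6)}{10y_i^2}.
$$

We have $g_i\ge1$ by the Cauchy–Schwarz inequality. Also $g_i\le6y_i/5$, since this is equivalent to $(y_i-1)(4y_i^2+3y_i-6)\ge0$.

Testing with the velocities $(\phi_1\otimes p_2,0)$ and $(0,p_1\otimes\phi_2)$ gives

$$
\widetilde S\ge\frac{y_1y_2}9\Big(\frac1{1+\xi_1}+\frac1{1+\xi_2}\Big),\qquad
\xi_1=\frac{\|\phi_1\|^2\|p_2'\|^2}{\|p\|^2},\quad
\xi_2=\frac{\|\phi_2\|^2\|p_1'\|^2}{\|p\|^2}.
$$

Since $\xi_1\xi_2=g_1g_2\ge1$, the bracket is at least $2/(1+\sqrt{g_1g_2})$. Finally, $1+\sqrt{g_1g_2}\le\frac{11}5y_1y_2$, so $\widetilde S\ge10/99$. ∎

### 6.3. Smoothing and W-cycle factors

As in [1], the smoothing factor $\mu_{\rm loc}$ is the supremum of the spectral radius of the error-propagation symbol of one sweep, over $\theta\in[-\frac\pi2,\frac{3\pi}2)^2\setminus[-\frac\pi2,\frac\pi2)^2$.

**Theorem 6.1.** In the setting of this section, use the Uzawa or IBSR sweep of Section 2.2 throughout, with a fixed Jacobi weight satisfying Assumption 2.2. Then $\lambda_*=1/9$ for PoSD and PrSD, and $\lambda_*=10/99$ for $Q_2$–$Q_1$. For any fixed $\nu=\nu_1+\nu_2\ge1$, with rediscretization or Galerkin coarsening,

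$$
\rho(E)=1-\nu\sigma\lambda_*+O(\sigma^{1+\kappa})=\mu_{\rm loc}^\nu+O(\sigma^{1+\kappa})
$$

as $\sigma\to0$, uniformly in $L$.

*Proof.* Dropping the coarse levels from the sum in Definition 3.2 gives $\lambda_*\ge\inf_\theta\widetilde S(\theta)$. The checkerboard pressure, $q$, has a Schur-complement residual that restricts to zero. It is therefore an eigenvector with eigenvalue $\widetilde S(\pi,\pi)$. Lemmas 6.1 and 6.2 give the values of $\lambda_*$.

In the variables $(u+A^{-1}B^Tp,\,p)$, the error-propagation symbol of one sweep is

$$
\begin{pmatrix}\widetilde E_{\rm Jac}(\theta)+O(\sigma)&O(\sigma)\\O(\sigma)&1-\sigma\widetilde S(\theta)\end{pmatrix}.
$$

On the high frequencies, the Jacobi symbol $\widetilde E_{\rm Jac}$ has spectral radius uniformly below $1$. For small $\sigma$, the dominant eigenvalue is therefore $1-\sigma\widetilde S(\theta)+O(\sigma^2)$. Hence $\mu_{\rm loc}=1-\sigma\lambda_*+O(\sigma^2)$.

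Theorem 5.3 gives the upper bound on $\rho(E)$. For the lower bound, consider the span of $(0,q)$ for $Q_1$–$Q_1$. For $Q_2$–$Q_1$, add the two edge-midpoint velocity modes from the proof of Lemma 6.2. This space is invariant under a sweep.

Its residuals restrict to zero. For the pressure, this follows from the restriction weights $(\frac12,1,\frac12)$. Each of the two velocity modes is odd, in the direction of its edges, about every coarse $Q_2$ node, while the coarse basis function at that node is even. On this space, the cycle thus acts as $\nu$ sweeps. It has the eigenvalue $(1-\sigma\lambda_*+O(\sigma^2))^\nu$. ∎

**Remark 6.1.** The failures of the smoothing factor reported in [1] were observed with tuned weights. For the schemes in Theorem 6.1, no such failure occurs at first order in the pressure weight, even for $Q_2$–$Q_1$ and arbitrarily many levels.

## 7. Conclusion

With a sufficiently small pressure weight and relaxation on the coarsest grid, one sweep of Uzawa, inexact Braess–Sarazin, or distributive relaxation gives a uniformly convergent W-cycle for nested stable and stabilized Stokes discretizations. The velocity relaxation can be the one used for the Laplacian, and neither convexity nor coarse-grid stability is needed. In this regime, the cycle separates into a velocity cycle and a pressure flow for the exact Schur complement, and the pressure flow sets the rate. Finding an explicit threshold, and comparing it with the weights selected by two-grid LFA, remains open.
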